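# The Price of Forgetting: Tight Query Bounds for Exact and Approximate Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many gradient evaluations are needed to unlearn a record in convex empirical risk minimization. Let $n$ be the number of records, $d$ the dimension, $L\in[1,\infty]$ the smoothness and $\alpha$ the excess risk, and put $k=\min\{d,n,\alpha^{-2}\}$. Up to logarithmic factors, the optimal cost per request is

$$\frac{\min\{L,\sqrt k\}\,\sqrt k}{\alpha^2n},$$

provided this is at most $n$ and $k$ exceeds a polylogarithm of $n$. Our main result is the lower bound. It holds for $(\varepsilon,\delta)$-approximate unlearning with deletions only, unlimited secret memory, polynomial preprocessing and derivatives of every order. An exact unlearning algorithm attains it, so approximation brings no polynomial saving. For $\alpha\ge n^{-1/2}$, keeping a model accurate without forgetting is cheaper by a factor $\tilde\Theta(\sqrt k)$. For smooth losses at $\alpha=n^{-1/2}$, staying accurate takes polylogarithmically many queries per request, while forgetting takes $\tilde\Theta(\sqrt{\min\{d,n\}})$.

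## 1 Introduction

Data protection laws allow people to withdraw records on which a model has been trained. Retraining honours such a request, but is expensive. Machine unlearning looks for a cheaper update with the same effect. The update is *exact* if its result has the distribution of a retrained model, and *approximate* if the two distributions are close in the sense of differential privacy.

Ullah, Mai, Rao, Rossi and Arora [UMRRA21] showed that exact unlearning can beat retraining for general smooth convex losses. Their learners are stable in total variation (TV), so most requests need no recomputation. Ullah and Arora [UA23] improved the rates and singled out the gradient complexity of unlearning as a fundamental question.

Lower bounds on the risk of TV-stable learners do not answer this question. An empirical mean is not TV stable, yet it can be unlearned in one step. It has therefore been unclear whether the dimension must enter the cost, whether approximate unlearning is cheaper than exact unlearning, and whether forgetting costs more than keeping the model accurate.

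**Problem statement (informal).** A dataset of convex losses undergoes a stream of edits, and after each edit we must output a model with excess empirical risk $\alpha$. What is the least number of queries per edit under exact unlearning, under approximate unlearning, and with no unlearning requirement?

### 1.1 Our contributions

**A lower bound for approximate unlearning.** We prove a lower bound with the optimal dependence on $n,d,L$ and $\alpha$ simultaneously. It makes no assumption about stability or about what the algorithm stores. At $\alpha=n^{-1/2}$ it forces a polynomial dependence on $d$ even when $d$ is a small power of $n$.

**A matching exact algorithm.** Exact unlearning of the entire state attains this bound, for both insertions and deletions.

**The price of forgetting.** We also determine the cost of maintaining accuracy alone. The table gives the queries per edit at $\alpha=n^{-1/2}$, where $k=\min\{d,n\}$. Logarithms are omitted, and the last three columns are tight.

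| Losses | Earlier exact upper bound | No forgetting | Approximate unlearning | Exact unlearning |
|---|---|---|---|---|
| $L=O(1)$ | $\sqrt{kn}$ ([UA23], population risk) | $1$ | $\sqrt k$ | $\sqrt k$ |
| Non-smooth | $n$ (retraining) | $\sqrt k$ | $k$ | $k$ |

### 1.2 Related work

We use the streaming model of [GGVZ19, UMRRA21]. For smooth losses, [UMRRA21] obtains excess risk $\min\{(\rho n)^{-1/2},(\sqrt d/(\rho n))^{4/5}\}$ at a fraction $\rho$ of the cost of retraining. With $\tilde O(\rho n)$ queries per deletion, [UA23] obtains excess population risk $\tilde O(n^{-1/2}+\sqrt d/(\rho n))$. Without smoothness, its second term is replaced by its square root. Approximate methods include [GGHM20, NRS21, SAKS21].

The closest query lower bound is due to Van Waerebeke et al. [VLNS25]. It treats one request for strongly convex losses, with an unlearner that starts from the old minimizer and samples gradients of the retained data. Access to gradients of the deleted data can circumvent that bound [VLSEN26]. Ours permits such access, as well as arbitrary stored information. Huang and Canonne [HC23] bound deletion capacity without side information. Regehr, Kamath and Lowy [RKL26] nearly determine the statistical cost of approximate unlearning for smooth strongly convex losses.

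Exact unlearning is a form of history independence [NT01]. Separations for its strong variant are known for data structures [BP03, LLYZ23]. Those concern the memory representation, whereas our lower bound constrains only the published model. Finite-sum minimization under insertions, without forgetting, is studied in [MSDC24]. Section 4 credits the techniques we build on.

## 2 Problem setup and preliminaries

### 2.1 Convex risk minimization

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with diameter at most 1. A *loss* is a convex, 1-Lipschitz, $L$-smooth function on $\mathbb R^d$, where $1\le L\le\infty$. The value $L=\infty$ imposes no smoothness, and $\nabla f$ then denotes a fixed measurable choice of subgradient. For Lipschitz constant $G$ and diameter $D$, replace $\alpha$ by $\alpha/(GD)$ and $L$ by $LD/G$.

A record $z$ consists of an identifier and a loss $f_z$. For a dataset $S$, let $F_S$ and $\nabla F_S$ be the averages of $f_z$ and $\nabla f_z$ over $S$, and put
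$$\operatorname{gap}_S(w)=F_S(w)-\min_{\mathcal W}F_S .$$

Algorithms see identifiers and access losses through queries. A *gradient query* $(z,w)$ returns $\nabla f_z(w)$. A *local query* returns the germ of $f_z$ at $w$, which determines its value and all existing derivatives there. Our algorithms make gradient queries inside $\mathcal W$. Our lower bounds allow local queries anywhere in $\mathbb R^d$, including queries to deleted records.

### 2.2 Streaming edit requests and unlearning

A stream $S_0,S_1,\dots$ starts with $|S_0|=n$ and inserts or deletes one record at a time. It is fixed in advance, and all sizes lie in $[n/2,2n]$. A *procedure* consists of a learning algorithm $\mathbf A$ and an update algorithm. Its state at time $t$ includes a model $w_t\in\mathcal W$. The following requirements refer to all streams and all $t$.

- The procedure is *$\alpha$-accurate* if $\mathbb E\operatorname{gap}_{S_t}(w_t)\le\alpha$.
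- It has *training cost* $Q$ if $\mathbf A$ makes at most $Q$ queries in expectation.
- It has *update cost* $q$ if the first $t$ edits take at most $qt$ queries in expectation.

**Definition 1.** A procedure satisfies *exact unlearning* if its whole state at time $t$ has the law of $\mathbf A(S_t)$. It satisfies *$(\varepsilon,\delta)$-unlearning* if there are laws $\mathsf P_S$ on $\mathcal W$, depending only on the dataset $S$, such that
$$\Pr[w_t\in E]\le e^\varepsilon\,\mathsf P_{S_t}(E)+\delta\quad\text{for all measurable }E .$$

The second condition follows from the usual definition [NRS21], in which $\mathsf P_S$ is the law of a retrained model. It places no restriction on the internal state.

### 2.3 Two couplings

We use two devices from [UMRRA21].

**Slots.** A *slot* holds a uniformly random record of the current dataset, independently of other slots. After a deletion, redraw each slot that held the deleted record. After an insertion producing $S'$, switch each slot to the new record with probability $1/|S'|$. This *recoupling* keeps the slots independent and uniform, and changes each with probability at most $2/n$.

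**Gaussians.** Let $\varphi_\mu$ be the density of $\mathcal N(\mu,\sigma^2I)$. Given $g\sim\varphi_\mu$, keep it with probability $\min\{1,\varphi_{\mu'}(g)/\varphi_\mu(g)\}$, and otherwise replace it by $\mu+\mu'-g$. This reflection exchanges the two densities, so the result has density $\varphi_{\mu'}$. The probability of a change is their TV distance, which is at most $\|\mu-\mu'\|/(2\sigma)$.

## 3 Main results

Throughout, $0<\alpha\le1/2$, the symbol $\lesssim$ hides absolute constants, and
$$k=\min\{d,n,\alpha^{-2}\},\qquad \Phi=\frac{\min\{L,\sqrt k\}\sqrt k}{\alpha^2n},\qquad p=\big\lceil\log_2\big(100n(Q+n^2)\big)\big\rceil .$$
Thus $p=O(\log n)$ for polynomial training cost $Q$.

**Theorem 1 (Main theorem).** There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\ge0$ and $k\ge C(1+\varepsilon)p^4$. On a suitable cube $\mathcal W$, every $\alpha$-accurate procedure with training cost $Q$ that satisfies $(\varepsilon,\frac12)$-unlearning has update cost
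$$q\ge\frac{c\,\min\{n,\Phi\}}{(1+\varepsilon)\,p^7}.$$
This holds for local queries and for streams consisting only of deletions.

**Theorem 2 (Upper bound).** On every $\mathcal W$ there is an $\alpha$-accurate procedure satisfying exact unlearning, with update cost $O(\Phi\log^8(2/\alpha))$ and training cost $O(\alpha^{-2}\log^3(2/\alpha))$.

**Theorem 3 (Accuracy without forgetting).** Let $\alpha\ge n^{-1/2}$. On every $\mathcal W$ there is an $\alpha$-accurate procedure with update cost $\tilde O(\Phi/\sqrt k)$ and training cost $\tilde O(\alpha^{-2})$. Conversely, if $k\ge Cp^4$, then on a suitable cube every $\alpha$-accurate procedure with training cost $Q$ has update cost at least $c\,\Phi/(p^7\sqrt k)$.

**Range of tightness.** Suppose $\Phi\le n$, which holds for every $\alpha\ge n^{-1/2}$. Then $\alpha\ge1/n$, so the training cost in Theorem 2 is polynomial. Theorems 1 and 2 match up to logarithms when $\varepsilon$ is at most polylogarithmic and $k$ meets the stated condition. If $\Phi>n$, Theorem 1 shows that a deletion needs nearly a full pass over the data.

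**When retraining is optimal.** For non-smooth losses with $d\ge n$ and $\alpha=n^{-1/2}$, we have $\Phi=n$. No approximate unlearning method beats rerunning SGD by more than a polylogarithmic factor.

**Role of TV stability.** For $\alpha\ge n^{-1/2}$ we can write
$$\Phi=\rho\cdot\frac{\min\{L,\sqrt k\}}{\alpha},\qquad \rho=\min\Big\{\frac1{\alpha^2n},\frac{\sqrt d}{\alpha n}\Big\}.$$
This $\rho$ is the TV-stability parameter that [UMRRA21] achieves at accuracy $\alpha$. It therefore governs the cost of all unlearning algorithms, including unstable ones. It is multiplied by the cost of a partial recomputation, which can be far below the retraining cost $\alpha^{-2}$.

**Population risk.** Consider an exact procedure for insertions and deletions, with update cost $q$, whose learner has excess population risk $\alpha$ on $n$ i.i.d. losses. Run it on $n$ slots, treating each change of a slot as a deletion followed by an insertion. The resulting procedure is exact, is $\alpha$-accurate for the empirical risk, and has update cost at most $4q$. Hence Theorem 1 also applies to such procedures.

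## 4 Main ideas

### 4.1 Forgetting prevents batching

Divide the coordinates into about $k$ blocks. Each block contains more small estimation problems than the learner can solve in advance, and linear losses in the dataset select the one that matters. Roughly $\alpha n/\sqrt k$ deletions of records supported on one block select a new problem there.

A single query gives information about all blocks. An algorithm that needs only accuracy can therefore wait until a constant fraction of the blocks are out of date, and repair them together.

An unlearning algorithm cannot wait. If the blocks are edited in random order, the retained dataset does not reveal which were edited last, so the model must not reveal this either. An accurate model is correct on most edited blocks, and hence must be correct on most of the latest ones. Each small group of blocks then requires its own repair.

We store the problems in convex losses as randomly activated caps at exponentially many locations, in the manner of Feldman [Fel16]. An outer wall ensures that a query reads only one location per block.

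### 4.2 Recomputing only the fine levels

The algorithm builds anchors with accuracies $\alpha_j=2^{-j}$. It estimates gradients by telescoping across them, combining SVRG [JZ13] with multilevel Monte Carlo [Gil08]. Sampling and Gaussian noise make level $j$ change with probability about $\sqrt k/(\alpha_jn)$. Gradient differences between accurate anchors have small variance, so such a change costs only about $L\alpha_j/\alpha^2$ queries. The product does not depend on $j$.

### 4.3 Variance reduction without smoothness

For non-smooth losses we replace gradient steps by exponential weights with a Gaussian prior. Log-concavity lets $\sqrt d$ play the role of $L$. The argument uses surrogate losses in the spirit of [vEK16] and offset processes as in [LRS15].

Our anchors are distributions, whose quality is measured by a residual as in [NOR10]. A small Bregman penalty around every earlier anchor absorbs the estimation errors. This is related to recursive regularization [All18].

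## 5 Algorithms

### 5.1 Learning algorithm

Write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0$. To a *triple* $(f,y,y')$, consisting of a loss and two points of $\mathcal W$, attach
$$\Delta=\nabla f(y)-\nabla f(y'),\qquad E(x)=D_f(x,y)+D_f(x,y').$$
Let $\Lambda_T=\min\{L,C_0\sqrt d\log(eT)\}$ for a large absolute constant $C_0$. The next two lemmas are proved in Appendix A.

**Lemma 1 (Online rule).** Given $T$, $g\in\mathbb R^d$ and $\lambda\in(0,1]$, there is a deterministic rule that chooses $x_t\in\mathcal W$ from $\Delta_1,\dots,\Delta_{t-1}$ such that, for every sequence of triples and every $u\in\mathcal W$,
$$\sum_{t=1}^T\langle g+\Delta_t,x_t-u\rangle\le\lambda\sum_{t=1}^T\big(E_t(x_t)+E_t(u)\big)+\frac{\Lambda_T}\lambda+\|g\| .$$

**Lemma 2 (Sampling error).** Take $m$ i.i.d. triples. Let $\bar\Delta$ be the sample mean of $\Delta$, and let $\bar E(x)=\mathbb E\,E(x)$. For fixed $u\in\mathcal W$ and $\lambda\in(0,1]$,
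$$\mathbb E\sup_{x\in\mathcal W}\Big[\langle\mathbb E\Delta-\bar\Delta,x-u\rangle-\lambda\big(\bar E(x)+\bar E(u)\big)\Big]\le\frac{\Lambda_m}{\lambda m}.$$

Set $J=\lceil\log_2(1/\alpha)\rceil$, $\alpha_j=2^{-j}$ and $\Lambda=\min\{L,C_1\sqrt d\log(2d/\alpha)\}$. For $0\le l\le j<J$, define
$$\lambda_{j,l}=\frac{\alpha_j}{32J\alpha_l},\qquad \omega_{j,l}=1-\sum_{i=l}^j\lambda_{j,i}\in[0,1],\qquad \sigma_j=\frac{\alpha_j}{16\sqrt d},$$
$$m_{j,l}=\Big\lceil \frac{2^{12}J^2\min\{1,\Lambda\alpha_l\}}{\alpha_j^2}\Big\rceil,\qquad T_j=\Big\lceil \frac{2^{12}J\Lambda}{\alpha_j}\Big\rceil .$$
Choose the absolute constant $C_1$ so that $\Lambda\ge\Lambda_T$ for all these sample sizes $T$.

> **Algorithm 1 (Learning).** Let $\nu_0$ be the point mass at a fixed $x_0\in\mathcal W$. For $j=0,\dots,J-1$, perform *epoch $j$*:
>
> 1. For each $l\le j$, form *batch $(j,l)$* from $m_{j,l}$ independent triples $(f_z,y,y')$. Each has its own slot $z$ and independent points $y\sim\nu_l$, $y'\sim\nu_{l-1}$. Let $\bar\Delta_{j,l}$ be their mean difference. For $l=0$, use $\Delta=\nabla f_z(x_0)$ instead.
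> 2. Put $\mu_j=\sum_{l\le j}\omega_{j,l}\bar\Delta_{j,l}$ and draw $g_j\sim\mathcal N(\mu_j,\sigma_j^2I)$.
> 3. (*Inner loop.*) Run the rule of Lemma 1 with $T=T_j$, $g=g_j$ and $\lambda=\lambda_{j,j}/4$. At step $t$, give it the triple $(f_z,x_t,y)$, with a new slot $z$ and $y\sim\nu_j$. Let $\nu_{j+1}$ be uniform on $x_1,\dots,x_{T_j}$.
>
> Output the mean of $\nu_J$.

A draw from $\nu_l$ is made by choosing a uniform *index* into its list of points. The state consists of the slots, the indices, the vectors $g_j$, and everything computed from them, including query answers. Training takes $O(J^3/\alpha^2+J\Lambda/\alpha)$ queries.

Define the residual $R_l^S(u)=\mathbb E_{y\sim\nu_l}\langle\nabla F_S(y),y-u\rangle$. If $u$ minimizes $F_S$, then by convexity $R_l^S(u)$ bounds the gap of the mean of $\nu_l$.

**Proposition 1.** Run epoch $j$ on $S$, with randomness independent of $\nu_0,\dots,\nu_j$. Fix $u$ with $\operatorname{gap}_S(u)\le\alpha_{j+1}$. If $\mathbb ER^S_l(u)\le\frac32\alpha_l$ for all $l\le j$, then $\mathbb ER^S_{j+1}(u)\le\alpha_{j+1}$.

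Since $R_0^S(u)\le1$, induction shows that Algorithm 1 has expected gap at most $\alpha_J\le\alpha$.

### 5.2 Unlearning algorithm

> **Algorithm 2 (Exact unlearning).** On an edit, recouple the slots and keep the indices. Rerun Algorithm 1 with them, making two changes:
>
> 1. Reuse the stored answer to a query whenever its record and point are unchanged.
> 2. After computing the new mean $\mu_j'$, obtain $g_j'$ from $g_j$ by the Gaussian coupling from $\mu_j$ to $\mu'_j$.
>
> Keep only the state of the new run.

**Proposition 2.** Algorithms 1 and 2 satisfy exact unlearning, with update cost $O\big(J^6\Lambda(\Lambda+\sqrt k)/(\alpha^2n)\big)$.

### 5.3 Updating without forgetting

> **Algorithm 3 (Periodic repair).** Let $t_j$ be the largest power of two that is at most $\max\{1,\alpha_jn/16\}$. On every edit, recouple the slots and refresh the answers for the changed batch slots. At time $t$, rerun in order the epochs $j$ with $t_j\mid t$, using fresh noise and reusing unchanged answers.

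**Proposition 3.** Algorithms 1 and 3 are $\frac32\alpha$-accurate, with update cost $O(J^3\Lambda/(\alpha^2n))$.

Proposition 1 is proved in Appendix A, and Propositions 2 and 3 in Appendix B.

## 6 Proofs of main results

### 6.1 Proof of Theorem 1

We may assume $q\le n$. Training and up to $n$ deletions then take at most $Q+n^2$ queries in expectation. We construct a random dataset and a random stream, both independent of the procedure's coins.

**Parameters.** Let $b=\lceil3\varepsilon\rceil+70$. Let $K$ be the largest multiple of $2b$ not exceeding $c_1k/p^3$, for a small absolute constant $c_1$. If $C$ is large enough, then $K\ge c_1k/(2p^3)\ge200p$. Put
$$\kappa=\frac1{2\sqrt{K(p+1)}},\qquad \xi=\frac1{16p},\qquad a=\frac{\min\{1,L/\sqrt K\}}{50p^{3/2}},\qquad h=\Big\lfloor\frac1{2a^2p}\Big\rfloor,$$
$$M=\max\Big\{\frac{64000\,\alpha n}{\kappa K},\sqrt{44ap}\Big\},\quad r=\lceil M\rceil,\quad\gamma=\frac Mr,\quad N=n-2Kpr,\quad\theta=\frac r{2aN}.$$
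Appendix C verifies that
$$\begin{gathered}K(p+1)\le d,\quad N\ge n/2,\quad a\le L\kappa\xi,\quad a^2h(p+1)\le1,\\ h\ge\max\{p,6K\theta\},\quad\theta\le1,\quad N\theta\gamma^2\ge11p.\end{gathered}\tag{1}$$

Write the first $K(p+1)$ coordinates of $w$ as $\kappa(x_1,v_1,\dots,x_K,v_K)$, with $x_j\in\mathbb R^p$ and $v_j\in\mathbb R$. Let $\mathcal W$ be the set on which every *block* $(x_j,v_j)$ lies in $[-1,1]^{p+1}$ and the remaining coordinates vanish. Its diameter is 1.

**Table records.** For each block $j$ and *location* $s\in\{\pm1\}^p$, draw an independent uniform *secret* $\beta_j(s)\in\{\pm1\}$. Given the secrets, draw independent entries $\tau_{ij}(s)$ for $i\le N$. They equal $0$, $\beta_j(s)$ and $-\beta_j(s)$ with probabilities $1-\theta$, $\theta(1+\gamma)/2$ and $\theta(1-\gamma)/2$.

Let $\chi(x,v)$ be the $\ell_1$-distance from $(x,v)$ to $[-1-2\xi,1+2\xi]^{p+1}$. Define
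$$\phi_{ij}(x,v)=\max\Big\{\chi(x,v),\ \max_{s:\,\tau_{ij}(s)\ne0}\Big(\langle s,x\rangle-p+\tfrac12-\tfrac14\tau_{ij}(s)v\Big)\Big\},$$
$$\tilde f_i(w)=a\kappa\max_{I\subseteq[K],\,|I|\le h}\ \sum_{j\in I}\phi_{ij}(x_j,v_j),\qquad f_i(w)=\min_{w'\in\mathbb R^d}\Big\{\tilde f_i(w')+\frac a{2\kappa\xi}\|w-w'\|^2\Big\}.$$
The $N$ table records have losses $f_i$. We use the convention $\operatorname{sign}0=1$.

**Lemma 3.** Each $f_i$ is convex, 1-Lipschitz and $L$-smooth. Its germ at any $w\in\mathbb R^d$ is determined by the $K$ entries $\tau_{ij}(\operatorname{sign}x_j)$, $j\le K$.

We say that the query $(i,w)$ *reads* these entries.

**Steering records and the stream.** For each $j\le K$, $l\le p$ and $e\in\{\pm1\}$, include $r$ records with the linear loss $e\kappa x_{j,l}$. There are now $n$ records, whose identifiers are fixed in advance.

Draw independent uniform locations $s_1,\dots,s_K$. To *steer* block $j$, delete its $pr$ records with $e=s_{j,l}$. The sum of its steering losses then changes from $0$ to $-r\kappa\langle s_j,x_j\rangle$. The stream steers all blocks in uniformly random order. A *phase* consists of steering $b$ consecutive blocks.

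Write $\beta_j=\beta_j(s_j)$. A steered block $j$ is *wrong* in a model if $\beta_jv_j\le0$.

**Lemma 4.** At the end of any given phase, with probability at least $9/10$, at most $K/200$ steered blocks are wrong.

Lemmas 3 and 4 are proved in Appendix C. The next lemma is the only place where unlearning is used.

**Lemma 5.** Consider a phase after which at least $K/2$ blocks are steered, and let $B$ be the set of blocks it steers. With probability at least $7/20$, fewer than $b/4$ blocks of $B$ are wrong at its end.

*Proof.* Condition on the tables, secrets and locations, and on the set $P$ of all blocks steered so far. These determine the current dataset $S$, while $B$ remains a uniformly random $b$-subset of $P$. Let $Z(w)\subseteq P$ be the set of blocks that are wrong in $w$, and put
$$E_B=\{w:\ |Z(w)|\le K/200,\ |Z(w)\cap B|\ge b/4\}.$$
The first condition implies $|Z(w)|\le|P|/100$. A union bound over sets of $\lceil b/4\rceil$ positions in $B$ therefore gives, for every fixed $w$,
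$$\Pr_B[w\in E_B]\le2^b\,100^{-b/4}\le e^{-b/3}.$$

Apply Definition 1 for each order of the blocks, and average over the orders. The law $\mathsf P_S$ is the same for all of them, so the current model lies in $E_B$ with probability at most
$$e^\varepsilon\,\mathbb E_B\,\mathsf P_S(E_B)+\tfrac12\le e^{\varepsilon-b/3}+\tfrac12\le\tfrac{11}{20}.$$
Removing the conditioning and using Lemma 4, at least $b/4$ blocks of $B$ are wrong with probability at most $13/20$. ∎

**Lemma 6.** A phase that satisfies the conclusion of Lemma 5 makes at least $1/(200\theta\gamma^2)$ queries in expectation.

*Proof.* Fix the order of the blocks. Call the entries $\tau_{ij}(s_j)$ with $j\in B$ *relevant*. The run before the phase is independent of $(s_j)_{j\in B}$, and each query reads one location per block. So the probability that a relevant entry is read before the phase is at most $b(Q+n^2)2^{-p}\le1/20$.

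Now also fix the locations, the procedure's coins, all irrelevant entries, and all secrets except $(\beta_j)_{j\in B}$. Given $\beta_j$, the relevant entries of block $j$ are i.i.d. We may therefore supply them from an i.i.d. tape, using the next symbol whenever a new entry is read.

Let $q_0=\lfloor1/(50\theta\gamma^2)\rfloor$. Suppose no relevant entry is read early and the phase makes at most $q_0$ queries. Then the model agrees with a fixed function $\hat w$ of the first $q_0$ symbols of the $b$ tapes.

The two laws of one symbol, under $\beta_j=\pm1$, have Hellinger affinity $1-\theta+\theta\sqrt{1-\gamma^2}\ge1-\theta\gamma^2$. Hence the two laws of $q_0$ symbols have TV distance at most
$$\sqrt{1-(1-\theta\gamma^2)^{2q_0}}\le\sqrt{2q_0\theta\gamma^2}\le\tfrac15 .$$
Each prefix can thus be generated so that, independently with probability $4/5$, it comes from a law that does not depend on $\beta_j$. Given the set of such blocks, their secrets are uniform and jointly independent of $\hat w$.

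The number of blocks of $B$ that are wrong in $\hat w$ therefore dominates $\mathrm{Bin}(b,2/5)$. By Hoeffding's inequality it is below $b/4$ with probability at most $e^{-0.045b}\le1/20$. Altogether,
$$\tfrac7{20}\le\tfrac1{20}+\tfrac1{20}+\Pr[\text{the phase makes more than }q_0\text{ queries}].$$
The expected number of queries is at least $(q_0+1)/4\ge1/(200\theta\gamma^2)$. ∎

**Conclusion.** Lemmas 5 and 6 apply to at least $K/(2b)$ phases, and the stream has $Kpr$ deletions. Therefore
$$q\ \ge\ \frac1{400\,b\,pr\theta\gamma^2}\ \ge\ \frac{an}{400\,b\,pM^2}\ \gtrsim\ \frac1{bp^2}\min\Big\{\frac{aK}{\alpha^2n},\,n\Big\}.\tag{2}$$
Since $aK\gtrsim p^{-9/2}\min\{k,L\sqrt k\}$ and $b\lesssim1+\varepsilon$, the theorem follows. ∎

### 6.2 Proof of Theorem 2

Suppose first that $L\le\sqrt k$ or $d=k$. Since $k\le\alpha^{-2}$, either condition gives $\Lambda\lesssim J\min\{L,\sqrt k\}$. Proposition 2 gives exact unlearning with update cost $O(J^8\Phi)$, and training costs $O(J^3/\alpha^2)$. By exactness, the accuracy of Algorithm 1 holds at every time.

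Otherwise $k=\min\{n,\alpha^{-2}\}$ and $\Phi=k/(\alpha^2n)$. We use the sub-sampling method of [UMRRA21]. Run projected SGD on $T=\lceil\alpha^{-2}\rceil$ slots with step size $T^{-1/2}$. The average iterate has expected gap at most $\alpha$. On an edit, recouple the slots and rerun SGD if any has changed. This is exact, and costs at most $T\min\{1,2T/n\}\lesssim\Phi$. ∎

### 6.3 Proof of Theorem 3

If $L\le\sqrt k$ or $d=k$, apply Proposition 3 with $\alpha/2$ in place of $\alpha$. Otherwise $k=\alpha^{-2}$ and $\Phi/\sqrt k=1/(\alpha^3n)$. One edit changes $F_S$ by a $(4/n)$-Lipschitz function, so it suffices to rerun SGD to accuracy $\alpha/2$ every $\lceil\alpha n/8\rceil$ edits.

For the lower bound, take the construction of Section 6.1 with $\varepsilon=0$ and change the steering records. For each pair $(l,e)$, use $r'=\lceil r\sqrt K\rceil$ records with the 1-Lipschitz loss $(r/r')\,e\kappa\sum_jx_{j,l}$. Pad the dataset to size $n$ with zero losses.

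Give all blocks the same uniformly random location $s$. Deleting the $pr'$ records with $e=s_l$ steers every block in a single phase. The proof of Lemma 4 is unchanged, and it now gives the conclusion of Lemma 5 directly, with $B=[K]$. The proof of Lemma 6 applies with $K$ in place of $b$, since it does not use independence among the locations. Hence $q\ge1/(400\sqrt K\,pr\theta\gamma^2)$. This is (2) with $\sqrt K\le\sqrt k$ in place of $b$. Finally, $\Phi\le n$ because $\alpha\ge n^{-1/2}$. ∎

## 7 Discussion

In the range covered by our theorems, exact and approximate unlearning have the same query complexity up to logarithms. Both cost more than maintaining accuracy, because both must hide the order of the requests. Several questions remain.

1. **Other parameter ranges.** We do not determine the cost when $\Phi>n$, when $k$ is below the polylogarithmic threshold, or when $\varepsilon$ grows polynomially.
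2. **Structured losses and running time.** The lower bound concerns black-box losses, and classes such as generalized linear models may be easier. Our upper bounds count queries. The online rule needs one Euclidean projection per step in its smooth form, but a centroid of a log-concave measure in its non-smooth form.
3. **Other definitions.** Lemma 5 does not apply if the reference law may depend on the order of the requests. Such definitions might allow a cost closer to that of Theorem 3. Our algorithms, in turn, assume that requests do not depend on published models.

## Appendix A. Proofs for Section 5.1

Every triple satisfies
$$\|\Delta\|\le2,\qquad|\langle\Delta,x-u\rangle|\le E(x)+E(u),\qquad\|\Delta\|^2\le4L\,E(u)\ \text{ if }L<\infty.\tag{3}$$
The second inequality holds because $D_f(\cdot,y')-D_f(\cdot,y)$ is affine with slope $\Delta$. The third follows from the standard bound $\|\nabla f(y)-\nabla f(u)\|^2\le2LD_f(u,y)$ for smooth convex functions. We prove Lemmas 1 and 2 separately for the two terms in the minimum defining $\Lambda_T$.

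### A.1 Lemmas 1 and 2 with the constant $L$

For Lemma 1 we use optimistic dual averaging [RS13]. Let $\eta=\lambda/(2L)$ and
$$V(\zeta)=\min_{x\in\mathcal W}\Big\{\langle\zeta,x\rangle+\frac{\|x-x_0\|^2}{2\eta}\Big\}.$$
This function is concave and $\eta$-smooth, and its gradient is the minimizer. Put $\zeta_t=tg+\sum_{i\le t}\Delta_i$ and $x_t=\nabla V(\zeta_{t-1}+g)$. Smoothness and concavity give
$$V(\zeta_t)\ge V(\zeta_{t-1}+g)+\langle\Delta_t,x_t\rangle-\tfrac\eta2\|\Delta_t\|^2\ge V(\zeta_{t-1})+\langle g+\Delta_t,x_t\rangle-\tfrac\eta2\|\Delta_t\|^2 .$$
Sum over $t$, using $V(0)=0$ and $V(\zeta_T)\le\langle\zeta_T,u\rangle+1/(2\eta)$. By (3), the regret is at most $L/\lambda+\lambda\sum_tE_t(u)$.

Lemma 2 follows from $\|x-u\|\le1$ and
$$\mathbb E\|\mathbb E\Delta-\bar\Delta\|\le\sqrt{4L\bar E(u)/m}\le\lambda\bar E(u)+L/(\lambda m).\qquad∎$$

### A.2 Lemmas 1 and 2 with the constant $C_0\sqrt d\log(eT)$

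Let $\pi$ be the probability measure on $\mathcal W$ with density proportional to $e^{-d\|x-x_0\|^2/2}$ on its affine hull. Put $\eta=c_0\lambda\sqrt d/4$ for a small absolute constant $c_0$. For a function $H$ on $\mathcal W$, let $\Psi(H)=\eta^{-1}\log\int e^{\eta H}d\pi$, and let $\pi_H$ be the probability measure proportional to $e^{\eta H}\pi$. We need three facts.

**(i)** By Jensen's inequality,
$$\Psi(H+\tilde H)-\Psi(H)=\eta^{-1}\log\mathbb E_{\pi_H}e^{\eta\tilde H}\ge\mathbb E_{\pi_H}\tilde H .$$

**(ii)** If $H$ is $\Gamma T$-Lipschitz, then $\max_{\mathcal W}H\le\Psi(H)+\Gamma+d\log(eT)/\eta$.

Indeed, for a maximizer $u$, the set $(1-\frac1T)u+\frac1T\mathcal W$ has $\pi$-measure at least $(eT)^{-d}$, and $H\ge H(u)-\Gamma$ on it.

**(iii)** Let $H$ be concave, let $x\sim\pi_H$ have mean $\bar x$, and let $X=\eta\langle\zeta,x-\bar x\rangle$ with $\|\zeta\|\le4$. Then $\mathbb E[X^2e^{2|X|}]\le\frac\lambda2\mathbb E|X|$.

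To see this, note that $\pi_H$ is $d$-strongly log-concave. The Brascamp–Lieb inequality [BL76] gives $\operatorname{Var}\langle\zeta,x\rangle\le\|\zeta\|^2/d$, so $\mathbb E|X|\le c_0\lambda$. The variable $X$ is log-concave, so Borell's lemma [Bor74] gives $(\mathbb E|X|^i)^{1/i}\lesssim i\,\mathbb E|X|$ for all $i\ge1$. For small $c_0$, expanding the exponential yields
$$\mathbb E[X^2e^{2|X|}]\lesssim(\mathbb E|X|)^2\le c_0\lambda\,\mathbb E|X| .$$
Decreasing $c_0$ if necessary proves (iii).

We also use $e^y\le1+y+\frac12y^2e^{|y|}$. In the setting of (iii), it gives
$$\mathbb Ee^{X-\lambda|X|}\le1-\lambda\mathbb E|X|+2\mathbb E[X^2e^{2|X|}]\le1,\qquad\log\mathbb Ee^X\le\tfrac\lambda4\mathbb E|X|.\tag{4}$$

*Proof of Lemma 1.* Define the concave functions
$$H_t(x)=\sum_{i\le t}\big(\langle g+\Delta_i,x_i-x\rangle-\lambda|\langle\Delta_i,x_i-x\rangle|\big).$$
The rule takes $x_t$ to be the mean of $\pi_{H_{t-1}-\langle g,\cdot\rangle}$. This measure equals $\pi_{H'}$, where $H'(x)=H_{t-1}(x)+\langle g,x_t-x\rangle$.

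By the inequality in (i), $\Psi(H')\le\Psi(H_{t-1})$. By the identity in (i), and (4) with $\zeta=-\Delta_t$, we have $\Psi(H_t)\le\Psi(H')$. Thus $\Psi(H_T)\le0$. Since $H_T$ is $(\|g\|+4)T$-Lipschitz, (ii) gives
$$H_T(u)\le\|g\|+4+d\log(eT)/\eta .$$
Bounding the absolute values in $H_T(u)$ by (3) finishes the proof. ∎

*Proof of Lemma 2.* Let $\psi(x)=\mathbb E|\langle\Delta,x-u\rangle|$. This function is convex, and is at most $\bar E(x)+\bar E(u)$ by (3). The vectors $\zeta_i=\mathbb E\Delta-\Delta_i$ have mean zero and norm at most 4, and satisfy $\mathbb E|\langle\zeta_i,x-u\rangle|\le2\psi(x)$. Put
$$H_t(x)=\sum_{i\le t}\big(\langle\zeta_i,x-u\rangle-\lambda\psi(x)\big),\qquad H'=H_{t-1}-\lambda\psi ,$$
and let $\bar x$ be the mean of $\pi_{H'}$. By (4) and the inequality $\mathbb E|Y-\mathbb EY|\le2\mathbb E|Y|$,
$$\Psi(H_t)\le\Psi(H')+\langle\zeta_t,\bar x-u\rangle+\tfrac\lambda2\,\mathbb E_{x\sim\pi_{H'}}|\langle\zeta_t,x-u\rangle| .$$
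The function $H'$ is independent of $\zeta_t$. Averaging over $\zeta_t$ and then using (i) gives
$$\mathbb E_{\zeta_t}\Psi(H_t)\le\Psi(H')+\lambda\,\mathbb E_{\pi_{H'}}\psi\le\Psi(H_{t-1}).$$
Hence $\mathbb E\Psi(H_m)\le0$. Since $H_m$ is $6m$-Lipschitz, (ii) gives $\mathbb E\max H_m\le6+d\log(em)/\eta$. Divide by $m$. ∎

### A.3 Proof of Proposition 1

Write $F=F_S$, $R_l=R_l^S$, $\lambda_l=\lambda_{j,l}$ and $\omega_l=\omega_{j,l}$. Let $G_l=\mathbb E_{y\sim\nu_l}\nabla F(y)$, with $G_{-1}=0$, and let $D_l(x)=\mathbb E_{y\sim\nu_l}D_F(x,y)\ge0$. The definitions give
$$R_l(u)=\mathbb E_{\nu_l}F-F(u)+D_l(u),\qquad\langle G_l,x-u\rangle=F(x)-F(u)-D_l(x)+D_l(u).$$

Let $x\sim\nu_{j+1}$. Put $R=\mathbb ER_{j+1}(u)$, $X_l=\mathbb ED_l(x)$ and $U_l=\mathbb ED_l(u)$. We may assume $R\ge0$. The identities and the hypotheses imply, for $l\le j$,
$$U_l\le2\alpha_l,\qquad U_{j+1}\le R+\alpha_{j+1},\qquad\mathbb E\langle G_l,x-u\rangle\le R-X_l+U_l.\tag{5}$$

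**The inner loop.** Define the error
$$e=\sum_{l\le j}\omega_l(G_l-G_{l-1})-g_j=G_j-\sum_{l\le j}\lambda_lG_l-g_j .$$
Given everything before step $t$, the mean of $g_j+\Delta_t$ is $\nabla F(x_t)-\sum_l\lambda_lG_l-e$. The mean of $E_t(x_t)+E_t(u)$ is $D_j(x_t)+D_F(u,x_t)+D_j(u)$.

Take expectations in Lemma 1 and divide by $T_j$. Since $\mathbb E\|g_j\|\le2J$ and $(128J\Lambda+2J)/T_j\le\alpha_j/16$, we get
$$R\le\sum_{l\le j}\lambda_l\,\mathbb E\langle G_l,x-u\rangle+\mathbb E\langle e,x-u\rangle+\frac{\lambda_j}4(X_j+U_j+U_{j+1})+\frac{\alpha_j}{16}.\tag{6}$$

**The error term.** The Gaussian noise contributes at most $\sigma_j\sqrt d=\alpha_j/16$ to $\mathbb E\langle e,x-u\rangle$. The rest of $e$ is $\sum_l\omega_le_l$, where $e_l=G_l-G_{l-1}-\bar\Delta_{j,l}$.

If $\Lambda\alpha_l\ge1$, which includes $l=0$, then $\mathbb E\|e_l\|\le2/\sqrt{m_{j,l}}\le\alpha_j/(16J)$. Otherwise apply Lemma 2, conditionally on $\nu_0,\dots,\nu_j$, with $\lambda=\lambda_l/4$ and $\bar E=D_l+D_{l-1}$. The supremum in that lemma allows $x$ to depend on the batch, so
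$$\mathbb E\langle e_l,x-u\rangle\le\frac{\lambda_l}4(X_l+U_l+X_{l-1}+U_{l-1})+\frac{\alpha_j}{16J}.$$
All these bounds are nonnegative, so they also hold for $\omega_le_l$.

**Combining the bounds.** Since $\lambda_{l+1}=2\lambda_l$, the total coefficient of $X_l+U_l$ in the second and third terms of (6) is at most $\lambda_l$, for each $l\le j$. By (5), the first term supplies $-\lambda_lX_l$, which absorbs every occurrence of $X_l$. What remains is
$$R\le\sum_{l\le j}\lambda_l(R+2U_l)+\frac{\lambda_j}4(R+\alpha_{j+1})+\frac{3\alpha_j}{16}.$$
We have $\sum_l\lambda_l\le1/16$, $\lambda_j/4\le1/128$ and $2\sum_l\lambda_lU_l\le\alpha_j/8$. Thus $\frac78R\le\frac38\alpha_j$, and so $R\le\alpha_{j+1}$. ∎

## Appendix B. Proofs for Sections 5.2 and 5.3

Two counts serve both proofs. First, the queries attached to changed slots number at most $2/n$ times the training cost in expectation. This is $O(J^3\Lambda/(\alpha^2n))$ per edit.

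Second, suppose that $\nu_0,\dots,\nu_j$ are unchanged. Every other new query then belongs to an inner loop or to a batch $(i,l)$ with $l>j$. Since $\alpha_i>\alpha$ for $i<J$, the number of these queries is at most
$$2\sum_{i<J}T_i+2\sum_{j<l\le i<J}m_{i,l}\ \lesssim\ \frac{J^2\Lambda\alpha_j}{\alpha^2}.\tag{7}$$

### B.1 Proof of Proposition 2

**Exactness.** Assume that the state before the edit has the law of $\mathbf A(S)$. After recoupling, the slots and indices have the correct joint law for the new dataset $S'$.

Condition on the old and new slots, the indices, and $(g_l,g_l')_{l<j}$. The new quantities in this list are functions of the old ones in the list and of fresh coins. Hence $g_j$ still has law $\mathcal N(\mu_j,\sigma_j^2I)$, and the coupling gives $g_j'$ the law $\mathcal N(\mu_j',\sigma_j^2I)$.

The mean $\mu_j'$ is the function of the new slots, the indices and $(g'_l)_{l<j}$ prescribed by Algorithm 1. These variables therefore have the joint law of a fresh run on $S'$, and they determine the rest of the state. Induction along the stream proves exactness.

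**Cost.** Call epoch $j$ *disturbed* if $g_j'\ne g_j$ or a slot of its inner loop has changed. Let $\mathcal B_j$ be the event that $j$ is the first disturbed epoch.

If no earlier epoch is disturbed, then $\nu_0,\dots,\nu_j$ are unchanged. In that case $\mu_j$ moves only through changed batch slots, each slot of batch $(j,l)$ contributing at most $4/m_{j,l}$. The expected total of these contributions is at most $8J/n$. If none of these slots changes, then $g_j'=g_j$. Therefore
$$\Pr[\mathcal B_j]\le\frac{2T_j}n+\min\Big\{\frac{4J}{n\sigma_j},\ \frac2n\sum_lm_{j,l},\ 1\Big\}\lesssim\frac{J^3}{\alpha_jn}\Big(\Lambda+\min\Big\{\sqrt d,\frac1{\alpha_j},\alpha_jn\Big\}\Big).$$
The last minimum is at most $\sqrt k$, because $1/\alpha_j\le1/\alpha$ and $\min\{1/\alpha_j,\alpha_jn\}\le\sqrt n$. Multiply by (7), sum over $j<J$, and add the cost of the changed slots. ∎

### B.2 Proof of Proposition 3

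**Cost.** Since $t_{j+1}\mid t_j$, whenever an epoch is rerun, so are all later epochs. In the first $t$ edits, epoch $j$ is rerun at most $t/t_j\le32t/(\alpha_jn)$ times. Multiply by (7), sum over $j$, and add the cost of the changed slots.

**Accuracy.** We show by induction on $l$ that whenever $\nu_l$ is built on a dataset $S'$,
$$\mathbb ER_l^{S'}(u)\le\alpha_l\quad\text{for every fixed }u\text{ with }\operatorname{gap}_{S'}(u)\le\alpha_l.\tag{8}$$
For $l=0$ this holds on every dataset.

For $l\ge1$, the current dataset $S$ is at most $t_{l-1}-1\le\alpha_ln/8$ edits away from the dataset $S'$ on which $\nu_l$ was last built. Thus $F_S-F_{S'}$ is $(\alpha_l/2)$-Lipschitz, and $\|\nabla F_S-\nabla F_{S'}\|\le\alpha_l/2$ everywhere. Consequently (8) implies
$$\mathbb ER_l^S(u)\le\tfrac32\alpha_l\quad\text{whenever }\operatorname{gap}_S(u)\le\alpha_l/2.\tag{9}$$

The anchors $\nu_0,\dots,\nu_j$ depend only on randomness belonging to epochs below $j$. They are therefore independent of the slots, indices and noise of epoch $j$. By (9) for $l\le j$, Proposition 1 applies and gives (8) for $j+1$. Finally, apply (9) with $l=J$ and with $u$ a minimizer of $F_S$. ∎

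## Appendix C. Proofs for the lower bound

### C.1 Verification of (1)

Since $K\le c_1k/p^3$, we have $K(p+1)\le d$. Since $44ap\le1$, we have $r\le1+128000\,\alpha n\sqrt{(p+1)/K}$. For small $c_1$ it follows that
$$Kpr\le c_1n+128000\sqrt{2c_1}\,n\le n/4,$$
so $N\ge n/2$.

Next, $\kappa\xi\ge1/(46p^{3/2}\sqrt K)$ gives $a\le L\kappa\xi$. The definition of $h$ gives $a^2h(p+1)\le1$ and $h\ge1/(4a^2p)\ge p$.

We have $K\theta\le Kr/(an)\le1/(4ap)$. With $a\le1/6$, this gives $6K\theta\le h$. With $a\ge1/(50p^{3/2}\sqrt K)$, it gives $\theta\le12.5\sqrt{p/K}\le1$.

Finally, $r\gamma^2=M^2/r\ge\min\{M^2,1/2\}\ge22ap$. Hence $N\theta\gamma^2=r\gamma^2/(2a)\ge11p$. ∎

### C.2 Proof of Lemma 3

Each $\phi_{ij}$ is convex, nonnegative and 1-Lipschitz in $\ell_1$. So $\tilde f_i$ is convex, and its subgradients have $\ell_\infty$-norm at most $a$ and Euclidean norm at most $a\sqrt{h(p+1)}\le1$.

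The Moreau envelope $f_i$ is convex and has smoothness $a/(\kappa\xi)\le L$. If $w'$ is the minimizer in its definition, then
$$\nabla f_i(w)=\frac a{\kappa\xi}(w-w')\in\partial\tilde f_i(w'),\qquad\text{and so}\qquad\|w-w'\|_\infty\le\kappa\xi.\tag{10}$$
Thus $f_i$ is 1-Lipschitz, and its germ at $w$ is determined by $\tilde f_i$ on the $\ell_\infty$-ball of radius $2\kappa\xi$ about $w$.

Consider a block $(x,v)$ and a location $s$ with $s_lx_l\le0$ for some $l$. Take any point within $\ell_\infty$-distance $2\xi$ of $(x,v)$, and project it onto $[-1-2\xi,1+2\xi]^{p+1}$. At the projection, the affine piece belonging to $s$ is at most
$$(p-1)(1+2\xi)+2\xi-p+\tfrac12+\tfrac14(1+2\xi)=-\tfrac18+\tfrac\xi2<0 .$$
The piece is 1-Lipschitz in $\ell_1$, so at the original point it lies strictly below $\chi$. Hence $\tau_{ij}(s)$ does not affect $\phi_{ij}$ on this ball. This applies to every $s\ne\operatorname{sign}x$. ∎

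### C.3 Proof of Lemma 4

Put $A_j=\sum_i|\tau_{ij}(s_j)|$ and $Y_j=\beta_j\sum_i\tau_{ij}(s_j)$. Let $\mathcal G$ be the event that, for all $i$ and $j$,
$$A_j\le2N\theta,\qquad Y_j\ge\tfrac12N\theta\gamma,\qquad\sum_{j'\le K}|\tau_{ij'}(s_{j'})|\le h .$$
For fixed indices, these inequalities fail with probabilities at most $e^{-N\theta/3}$, $e^{-N\theta\gamma^2/11}$ and $2^{-h}$. The second bound is Bernstein's inequality. The other two are Chernoff bounds, the last using $h\ge6K\theta$. By (1), $\Pr[\mathcal G^c]\le3n2^{-p}\le1/20$.

Assume $\mathcal G$. Let $P$ be the set of steered blocks and $S$ the current dataset. Let $w^\circ\in\mathcal W$ have blocks $(s_j,\beta_j)$ for $j\in P$ and $(0,0)$ otherwise.

On the $\ell_\infty$-ball of radius $2\xi$ about each of these blocks, $\chi=0$. By the argument in C.2, $\phi_{ij}$ vanishes there unless $j\in P$ and $\tau_{ij}(s_j)\ne0$. In that case it equals the affine piece for $s_j$, since this piece is at least $\frac14-2p\xi-\frac\xi2>0$ on the ball.

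For each $i$, at most $h$ blocks are of the latter kind. So on the $\ell_\infty$-ball of radius $2\kappa\xi$ about $w^\circ$, the function $\tilde f_i$ equals $a\kappa$ times the sum of their affine pieces. By (10), $\nabla f_i(w^\circ)=\nabla\tilde f_i(w^\circ)$.

Adding the steering losses, we obtain for every $w\in\mathcal W$
$$|S|\,\langle\nabla F_S(w^\circ),w-w^\circ\rangle=\kappa\sum_{j\in P}\Big[(r-aA_j)\big(p-\langle s_j,x_j\rangle\big)+\frac{aY_j}4(1-\beta_jv_j)\Big].$$
On $\mathcal G$ we have $aA_j\le r$ and $aY_j/4\ge r\gamma/16=M/16$. All terms are therefore nonnegative, and convexity gives
$$\operatorname{gap}_S(w)\ge F_S(w)-F_S(w^\circ)\ge\frac{\kappa M}{16n}\cdot\#\{j\in P:\ j\text{ is wrong in }w\}.$$

If more than $K/200$ blocks are wrong, the gap exceeds $\kappa MK/(3200n)\ge20\alpha$. By $\alpha$-accuracy and Markov's inequality, such a gap has probability at most $1/20$. Adding $\Pr[\mathcal G^c]$ completes the proof. ∎
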